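\documentclass{article}

\usepackage{amsmath,amssymb}

\def\BBB{\mathbb B} \def\EE{\mathcal E} \def\FF{\mathcal F}
\def\GG{\mathcal G} \def\HH{\mathcal H} \def\MM{\mathcal M}
\def\Ex{\mathbf E}  \def\one{\mathbf 1}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{definition}{\begin{nummer}{\bf Definition.} \rm}{\end{nummer}}
\newenvironment{lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\ \nolinebreak\hfill$\square$\par\vspace{2ex}}

\title{Must a Powerful Agent be Complex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Legg proved that an algorithm which always answers, and which learns to
predict every sequence of Kolmogorov complexity at most $n$, must be
about $n$ bits long and for large $n$ cannot be proved correct.  He drew
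the same conclusions for reinforcement learning.  We show that both
conclusions fail once an agent may toss coins and run an arbitrarily
small risk.  For any computable discounting, one explicit algorithm,
given only the number $n$, is asymptotically optimal with probability at
least $1-2^{-n}$ in every computable stochastic environment of
complexity at most $n$.  The least length of such an agent is, up to an
additive constant, an inverse busy beaver function of $n$.  Both
concessions are necessary: with no risk, or with finitely many coin
tosses, the bound of $n$ bits returns.  In deterministic environments
the two resources can be exchanged.  Up to factors polynomial in $n$, a
program of about $k$ bits needs $2^{n-k}$ tosses, and this many suffice.
\end{abstract}

\section{Introduction}

Must a program that learns to act well in a vast range of environments
be a very long program?  Solomonoff's predictor \cite{Solomonoff} and
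Hutter's agent AIXI \cite{Hutter05} have short definitions, but neither
is computable.  Legg \cite{Legg} proved that a total computable
predictor which learns all sequences of complexity at most $n$ has
length at least $n-O(1)$, and that beyond some $n$ a given formal system
cannot certify any such predictor.  Since acting involves predicting, he
concluded that powerful computable agents are also complex and also out
of the reach of mathematics.

Later work has been consistent with this view.  Lattimore and Hutter
\cite{LH} defined asymptotic optimality and showed that no deterministic
computable agent achieves it in all computable environments.  Several
agents achieve versions of it in that class \cite{LLOH,CCH}, and one is
limit computable \cite[Theorem~6.27]{Leike}, but none is an algorithm.
For finite classes there are the optimistic agent of Sunehag and Hutter
\cite{SH}, which is the closest predecessor of ours, and the sample
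efficient agent of \cite{LHS}.  These must be handed the list of
environments.  For the environments of complexity at most $n$ this is
precisely the difficulty, because we cannot tell which short programs
define an environment and which will at some point stop responding.

In this paper we show that the list is not needed, nor is any other
incomputable advice.  Our main result, Theorem~\ref{thm:main}, gives an
explicit randomised agent whose only parameter is $n$.  In every
computable stochastic environment of complexity at most $n$, with
probability at least $1-2^{-n}$, it answers in every cycle and its value
converges to the optimal value.  As enormous numbers have short
descriptions, the agent can be very much simpler than the environments
that it masters.

We then determine what this costs.  The least possible length of such an
agent is an inverse busy beaver function of $n$
(Theorem~\ref{thm:length}).  An agent that runs no risk needs $n-O(1)$
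bits, and so does one that tosses only finitely many coins
(Theorem~\ref{thm:coins}).  In deterministic environments, program
length plus the logarithm of the number of tosses must be about $n$, and
every division of this total is possible (Theorem~\ref{thm:exchange}).
Legg's bound is thus one end of a trade-off, at whose other end there is
an elegant and provably correct agent.

\section{Preliminaries}

Let $\BBB:=\{0,1\}$ and write $\bar a:=1-a$ for $a\in\BBB$.  Logarithms
are to base 2.  Programs are binary strings for a fixed universal
machine, which is optimal in the usual sense: whatever a fixed algorithm
can compute from a string $x$ has a program of length $|x|+O(1)$.  The
length of the shortest program for an object is its complexity
$K(\cdot)$.

In cycle $t=1,2,\ldots$ an agent chooses an \emph{action} $a_t\in\BBB$
and receives a \emph{percept} $e_t$ from a finite set
$\EE\supseteq\BBB$.  (Our agents work equally for any finite set of
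actions.)  Each percept carries a rational reward $r(e)\in[0,1]$, with
$r(0)=0$ and $r(1)=1$.  We write $r_t:=r(e_t)$, and
$h_{1:t}=h_{<t+1}:=a_1e_1\ldots a_te_t$ for the \emph{history}.

\begin{definition}
An {\bf environment} $\mu$ assigns a distribution $\mu(\cdot\,|\,ha)$ on
$\EE$ to every history $h$ and action $a$.  A program computes $\mu$ if,
given $h,a,e$ and a rational $\eta>0$, it returns a rational within
$\eta$ of $\mu(e\,|\,ha)$.  Let $\MM_n:=\{\mu:K(\mu)\le n\}$.  An
environment is {\bf deterministic} if all its probabilities are 0 or 1.
\end{definition}

\begin{definition}
An {\bf agent} is a program $p$ which may toss fair coins, and which
alternately outputs an action and reads a percept.  If it computes
forever in some cycle we say that it {\bf hangs}.  The run then ends and
all remaining rewards count as 0.
\end{definition}

As in \cite{Legg} there is no limit on time or storage.  Fix a
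computable sequence of positive rational discounts $\gamma_t$ whose sum
is finite and computable.  Geometric discounting is one example, and
$\gamma_t=1/t^2$, whose horizon grows without bound, is another.  Put
\[
\Gamma_t:=\sum_{s\ge t}\gamma_s,\qquad
R_t:=\frac1{\Gamma_t}\sum_{s\ge t}\gamma_sr_s,\qquad
V^p_\mu(h_{<t}):=\Ex[R_t\,|\,h_{<t}],
\]
where the expectation is over runs of $p$ in $\mu$.  Let
$V^*_\mu(h_{<t})$ be the supremum of the expectation of $R_t$ over all
policies, computable or not, that take over after $h_{<t}$.  We also fix
a nondecreasing computable function $L$ with $L(t)\ge t$ and
\begin{equation}\label{eq:L}
\Gamma_{L(t)+1}\le\Gamma_t/(t+1).
\end{equation}
Constants hidden in $O(\cdot)$ depend only on the machine, the percepts
and the discounting.

\begin{definition}
An agent $p$ {\bf succeeds} on a run in $\mu$ if it never hangs and
$V^*_\mu(h_{<t})-V^p_\mu(h_{<t})\to0$.  Let $A_{n,\delta}$ be the set of
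agents that succeed with probability at least $1-\delta$ in every
$\mu\in\MM_n$.
\end{definition}

For $\delta=0$ this is strong asymptotic optimality \cite{LH,CCH} in the
class $\MM_n$.  We call $\delta$ the \emph{risk}.

We use two standard facts about a nonnegative martingale with initial
value~1.  It converges almost surely to a finite limit, and it ever
exceeds $B$ with probability at most $1/B$ (Ville's inequality).  We
also use the following form of dominated convergence \cite{BD}.

\begin{lemma}\label{lem:hunt}
Let $\GG_t$ be an increasing sequence of $\sigma$-algebras, and let
random variables $Y_t\in[0,1]$ converge almost surely to a variable $Y$
that is measurable with respect to $\sigma(\bigcup_t\GG_t)$.  Then
$\Ex[Y_t\,|\,\GG_{t-1}]\to Y$ almost surely.
\end{lemma}

The next lemma allows us to calculate with exact rationals.

\begin{lemma}\label{lem:models}
To each program $q$ we can effectively assign a partial computable
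function $\nu_q(\cdot\,|\,ha)$, whose values are strictly positive
rational distributions on $\EE$, with the following property.  If $q$
computes $\mu$, then $\nu_q$ is everywhere defined and
\[
\nu_q(e\,|\,h_{<t}a)\ge(1-2^{-t-1})\,\mu(e\,|\,h_{<t}a).
\]
In this case, for any agent, every event is at most twice as probable in
$\mu$ as in $\nu_q$, and the agent's probability of failure in $\mu$ is
at most twice that in $\nu_q$.
\end{lemma}

\begin{proof}
Ask $q$ for the probability of each percept with
$\eta:=2^{-t-2}/|\EE|$, replace negative answers by 0, add $\eta$, and
normalise.  If $q$ computes $\mu$, each number before normalisation lies
between the true probability and that probability plus $2\eta$.  This
gives the inequality.  The claim about events follows from
$\prod_t(1-2^{-t-1})\ge\frac12$.

The two percept distributions in cycle $s$ are within $2^{-s-1}$ in
total variation, and the distribution of the agent's coins given the
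history does not depend on the environment.  So replacing $\mu$ by
$\nu_q$ changes both $V^*(h_{<t})$ and $V^p(h_{<t})$ by at most
$2^{-t}$.  A run that is possible in $\mu$ is therefore successful in
$\mu$ exactly when it is successful in $\nu_q$.
\end{proof}

The \emph{table of depth $d$} of $q$ is the finite list of all
$\nu_q(\cdot\,|\,h_{<t}a)$ with $t\le d$.  Let $\tau_q(d)\le\infty$ be
the number of steps taken to compute it in order of increasing $t$.
Thus $\tau_q$ is nondecreasing, and ``$\tau_q(d)\le t$'' is decidable.
We call $q$ \emph{total} if all $\tau_q(d)$ are finite.  When
$\tau_q(s)$ is finite we have the likelihood
$\nu_q(h_{1:s}):=\prod_{i\le s}\nu_q(e_i\,|\,h_{<i}a_i)$.

\section{Prediction without a list of models}

We begin with the easier task of forecasting the percepts.  Consider any
agent in an environment $\nu$ with strictly positive probabilities.  Let
$\FF_t$ be generated by all of the agent's coins, past and future,
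together with the first $t$ percepts.  Then $\FF_{t-1}$ determines
whether the agent hangs in cycle $t$, and if it does not, it determines
$a_t$ and $\nu_t:=\nu(\cdot\,|\,h_{<t}a_t)$.

A \emph{forecaster} $\rho$ is a sequence of strictly positive
distributions $\rho_t$ on $\EE$, where $\rho_t$ is
$\FF_{t-1}$-measurable.  Put
\[
Z_t:=\prod_{s\le t}\frac{\rho_s(e_s)}{\nu_s(e_s)},\qquad
\alpha_t:=\sum_e\sqrt{\rho_t(e)\nu_t(e)}\in(0,1],
\]
with the factors and $\alpha_t$ set to 1 from a hang onwards.  The
martingale $Z_t$ has a limit $Z_\infty$, and we say that $\rho$
\emph{merges} on a run if $Z_\infty>0$.  For $T\ge t$ and
$\FF_T$-measurable $X$, write
$\Ex^\rho[X\,|\,\FF_{t-1}]:=\Ex[XZ_T/Z_{t-1}\,|\,\FF_{t-1}]$.  This is
the expectation of $X$ if future percepts were drawn from $\rho$.

The following facts are known.  Part (a) is due to Kabanov, Liptser and
Shiryaev \cite{KLS}, and part (b) is the merging of opinions of
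\cite{BD} in the form used in \cite{Hutter09}.  We include the short
proofs.

\begin{lemma}\label{lem:merge}
{\rm(a)} Almost surely, $\rho$ merges if and only if
$\sum_t(1-\alpha_t)<\infty$.

{\rm(b)} There are random variables $\varepsilon_t$, tending to 0 on
almost every run on which $\rho$ merges, such that for all $T\ge t$ and
all $\FF_T$-measurable $X\in[0,1]$,
\[
\big|\Ex^\rho[X\,|\,\FF_{t-1}]-\Ex[X\,|\,\FF_{t-1}]\big|\le\varepsilon_t .
\]
\end{lemma}

\begin{proof}
(a) Let $C_t:=\alpha_1\cdots\alpha_t$, so that the sum is finite exactly
when $C_\infty>0$.  The martingale $M_t:=\sqrt{Z_t}/C_t$ has a finite
limit, and so $C_\infty=0$ implies $Z_\infty=0$.

For the converse fix $s$ and $\eta\in(0,1)$, and stop $M_t/M_s$ just
before $C_t/C_s$ falls below $\eta$.  This is a stopping time because
$C_t$ is $\FF_{t-1}$-measurable.  The stopped martingale has mean 1 and
second moment at most $\eta^{-2}$.  By Chebyshev's inequality its limit
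vanishes with probability at most $\eta^{-2}-1$.  Hence
$\Pr(C_\infty/C_s\ge\eta,\ Z_\infty=0)\le\eta^{-2}-1$.  Let
$s\to\infty$ and then $\eta\to1$.

(b) Let $Y_t:=1-\inf_{T\ge t-1}Z_T/Z_{t-1}$ and
$\varepsilon_t:=\Ex[Y_t\,|\,\FF_{t-1}]$.  As $Z_T/Z_{t-1}$ has
conditional mean 1, the difference in question is at most
$\Ex[(1-Z_T/Z_{t-1})^+\,|\,\FF_{t-1}]\le\varepsilon_t$.  Since
$Y_t\to\one_{\{Z_\infty=0\}}$, Lemma~\ref{lem:hunt} applies.
\end{proof}

Now fix $m$, let $Q$ be the set of all programs of length at most $m$,
and put $B:=2^{2m+3}$.  Note that $|Q|<2^{m+1}$.

\begin{definition}
A program $q\in Q$ is {\bf rejected} at $h_{<t}$ if there are $q'\in Q$
and $s<t$ such that $\tau_q(s)\le t$, $\tau_{q'}(s)\le t$ and
$\nu_{q'}(h_{1:s})>B\,\nu_q(h_{1:s})$.  The {\bf leader} $f_t$ is the
program that is not rejected at $h_{<t}$ and has the least finite value
of $\tau_q(L(t))$.  A {\bf survivor} of an infinite run is a total
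program in $Q$ that is never rejected.
\end{definition}

Here and below, ties are broken lexicographically.  Rejection is
decidable and permanent.  If a leader exists it can be found by running
the unrejected programs in parallel.  Both notions depend on the history
alone.

\begin{lemma}\label{lem:survive}
Let any agent run in $\nu=\nu_{q^\circ}$, where $q^\circ\in Q$ is total.

{\rm(a)} The probability that $q^\circ$ is ever rejected is at most
$2^{-m-2}$.

{\rm(b)} For any forecaster $\rho$ the following holds on almost every
infinite run.  Suppose that for all large $t$ we have
$\rho_t=\nu_{q_t}(\cdot\,|\,h_{<t}a_t)$, where $q_t\in Q$ is not
rejected at $h_{<t}$ and $\tau_{q_t}(t)<\infty$.  Then $q_t$ is a
survivor for all large $t$, and $\rho$ merges.
\end{lemma}

\begin{proof}
(a) For each $q'\in Q$ the ratio $\nu_{q'}(h_{1:s})/\nu(h_{1:s})$ is a
martingale, if we freeze it at a hang or when the tables of $q'$ run
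out.  Ville's inequality gives the bound $|Q|/B$.

(b) A program that is not a survivor can equal $q_t$ only finitely
often, and $Q$ is finite.  A survivor $q$ satisfies
$\nu_q(h_{1:s})/\nu(h_{1:s})\ge1/B$ for all $s$, as otherwise $q^\circ$
would eventually reject it.  So the forecaster that always follows $q$
merges, and by Lemma~\ref{lem:merge}(a) its terms $1-\alpha_t$ are
summable.  For large $t$ the corresponding term for $\rho$ is at most
the sum of these terms over the finitely many survivors.  Now apply the
other direction of Lemma~\ref{lem:merge}(a).
\end{proof}

This already yields a short predictor.  Let $\mu\in\MM_m$ ignore the
actions, and forecast with the leader.  Since
$\sum_e(\rho_t(e)-\nu_t(e))^2\le8(1-\alpha_t)$, Lemmas~\ref{lem:models},
\ref{lem:merge} and \ref{lem:survive} show that, with probability at
least $1-2^{-m}$, every forecast is delivered and the total squared
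error relative to $\mu$ is finite.  Legg's theorem does not apply,
because this predictor may hang on data that are very improbable under
every $\mu\in\MM_m$.

So far we have only combined two known ideas.  Freivalds and Wiehagen
\cite{FW} showed that an upper bound on program size suffices to
identify a computable function, and rejection by a likelihood threshold
is used in \cite{SH}.

\section{Agents for simple environments}

Acting raises a difficulty that is absent from prediction.  Suppose that
a fast program says that no action is ever rewarded, while the true
program, which is slow, says that certain unusual action sequences are.
An agent that follows the leader never sees evidence against the fast
program.  It may run the slow program in the background, but then it
hears of each opportunity only after that opportunity has passed.  To
act in time it must stop and wait for the slow program, which for all it
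knows will never answer.

Our agent lets a random number of opportunities go by, and then waits
for the next one.  This adapts the \emph{fireworks} argument of
computability theory \cite{Kautz,RS,BP}.  In our setting the programs
being waited for can depend on the agent's actions, so it is essential
that those actions reveal nothing about whether the agent is waiting.

Let $q$ be a program, and suppose that certain cycles are designated as
\emph{alarms}.  We require that whether $s$ is an alarm depends only on
$h_{<s}$, that it is not an alarm if $\tau_q(L(s))=\infty$, and that
otherwise the agent can decide the matter using the table of $q$ of
depth $L(s)$.

\begin{definition}
A {\bf watch} on $q$ begins in some cycle $t_0$ with a counter $c\ge0$
and a mark $u:=t_0$.  In each cycle $t\ge t_0$ it does the following.
\begin{enumerate}
\item[(i)] If $c>0$ and there is an alarm $s$ with $u\le s<t$ and
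$\tau_q(L(s))\le t$, it sets $c:=c-1$ and $u:=t$.
\item[(ii)] If now $c=0$, it computes the table of $q$ of depth $L(t)$,
however long this takes.  If $t$ is an alarm, the watch {\bf fires} and
ends.
\end{enumerate}
\end{definition}

A watch can hang only in step (ii).

\begin{lemma}\label{lem:watch}
{\rm(a)} If $q$ is total and a run has infinitely many alarms, a watch
on $q$ cannot continue forever without firing.

{\rm(b)} Two watches that differ only in their initial counters, and
that see the same history for as long as both last, cannot both hang.
\end{lemma}

\begin{proof}
(a) While $c>0$, some alarm $s\ge u$ occurs, and the counter is
decreased by cycle $\max\{s+1,\tau_q(L(s))\}$ at the latest.  Once
$c=0$, the watch fires at the next alarm.

(b) Let the initial counters be $c<c'$, and let the first watch hang in
cycle $t$ with mark $u$.  No cycle $s$ with $u\le s<t$ was an alarm, or
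the watch would have fired.  No cycle $s\ge t$ can be an alarm on any
history, as $\tau_q(L(t))=\infty$.  Up to cycle $u$ the second watch
makes the same decrements as the first, which leaves it with mark $u$
and counter $c'-c>0$.  This counter is never decreased again.
\end{proof}

When $\tau_q(d)<\infty$, let $W_q(h_{<t},d)$ be the largest expectation
of $\sum_{s=t}^d\gamma_sr_s$ that a policy can obtain in $\nu_q$ after
$h_{<t}$.  It is a rational number, computable from the table, which is
nondecreasing in $d$ and is 0 if $d<t$.  For $q\in Q$ and $k\ge1$, call
cycle $t$ a \emph{$(q,k)$-alarm} if $\tau_q(L(t))<\infty$ and
\[
W_q(h_{<t},L(t))>W_{f_t}(h_{<t},L(t))+\frac1k\sum_{s=t}^{L(t)}\gamma_s .
\]
By (\ref{eq:L}) the last term lies between $\Gamma_t/2k$ and
$\Gamma_t/k$.

\begin{definition}
The agent $p_m$ stores a depth $d_q$ for each $q\in Q$, initially 0.
For each pair $(q,k)$ it keeps a succession of watches on $q$ for
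$(q,k)$-alarms.  The first begins in cycle $k$, and each later one in
the cycle after its predecessor fires.  The counter of the $j^{th}$ is
drawn uniformly from $\{0,\ldots,2^{2m+3+k+j}-1\}$.  In cycle $t$ the
agent proceeds as follows.
\begin{enumerate}
\item Find the leader $f_t$ and set $d_{f_t}:=L(t)$.
\item In a fixed order, advance the current watch of every pair $(q,k)$
with $k\le t$.  If it fires, set $d_q:=L(t)$.
\item Among the unrejected $q$ with $d_q\ge t$, let $q_t$ maximise
$W_q(h_{<t},d_q)$.  Play the first action of a policy that attains this
maximum in $\nu_{q_t}$.
\end{enumerate}
The maximum in step 3 is the {\bf promise} $U_t$.
\end{definition}

A table computed by a watch that does not fire has no influence on the
action.  This is what keeps the waiting hidden.

For the next two lemmas let $p_m$ run in $\nu=\nu_{q^\circ}$, with
$q^\circ\in Q$ total.  We may regard all the counters as drawn
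independently in advance, one for each triple $(q,k,j)$.  Let $G$ be the
event that the run is infinite and $q^\circ$ is never rejected.

\begin{lemma}\label{lem:risk}
$\Pr(G)\ge1-2^{-m-1}$.
\end{lemma}

\begin{proof}
Step 1 terminates unless $q^\circ$ has been rejected, which has
probability at most $2^{-m-2}$.  Step 3 always terminates.  It remains
to consider the watches.

Represent each percept $e_t$ as a function of $h_{<t}a_t$ and an
independent uniform variable $\xi_t$.  Fix all the $\xi_t$, and all
counters except that of the watch $(q,k,j)$.  This counter has no effect
on the cycle in which the watch begins, and none on the history until
the watch fires or hangs.  If two of its values both made this watch
hang, then the watch would fire in neither run, and the two histories
would agree for as long as both lasted.  By Lemma~\ref{lem:watch}(b)
this is impossible.  So the probability that some watch hangs is at most
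\[
\sum_{q\in Q}\sum_{k\ge1}\sum_{j\ge1}2^{-(2m+3+k+j)}\le2^{-m-2}.
\]
Adding the two bounds proves the lemma.
\end{proof}

The agent may change its model in every cycle, and its horizon may grow
without bound, so we cannot afford a separate error term for each change
of model.  Instead we treat the whole sequence of chosen models as one
forecaster.  This shows that the agent eventually receives what it is
promised.  Let $v_t:=\Ex[R_t\,|\,\FF_{t-1}]$.

\begin{lemma}\label{lem:promise}
On almost every infinite run, $U_t/\Gamma_t\le v_t+o(1)$.
\end{lemma}

\begin{proof}
Let $\rho_s:=\nu_{q_s}(\cdot\,|\,h_{<s}a_s)$.  By
Lemma~\ref{lem:survive}(b), $\rho$ merges on almost every infinite run.
Let $U_s^+:=W_{q_s}(h_{1:s},d)\le\Gamma_{s+1}$, where $d$ is the depth
of $q_s$ in cycle $s$.  The choice of $a_s$ gives
\[
U_s=\Ex^\rho[\gamma_sr_s+U_s^+\,|\,\FF_{s-1}].
\]
Let $\sigma_t$ be the first cycle after $t$ in which the agent hangs or
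some program is newly rejected, and $\infty$ if there is none.  Then
$\sigma_t-1$ is a stopping time.  If $s\ge t$ and $s+1<\sigma_t$, we
have $U_s^+\le U_{s+1}$.  Indeed, either $d=s$ and $U_s^+=0$, or $q_s$
is again a candidate in cycle $s+1$, with depth at least $d$.

It follows that $\sum_{i=t}^s\gamma_ir_i+U_s^+$, for $s\ge t$ and
stopped at $\sigma_t-1$, is a submartingale under $\Ex^\rho$.  Its first
term has conditional mean $U_t$.  Hence, whenever cycle $t$ is
completed and $T\ge t$,
\[
U_t\le\Ex^\rho\Big[\sum_{i=t}^T\gamma_ir_i
+\Gamma_t\one_{\{\sigma_t\le T\}}\,\Big|\,\FF_{t-1}\Big]+\Gamma_{T+1}.
\]
Divide by $\Gamma_t$, apply Lemma~\ref{lem:merge}(b) to each of the two
terms in the expectation, and let $T\to\infty$.  This gives
\[
U_t/\Gamma_t\le v_t+\Pr(\sigma_t<\infty\,|\,\FF_{t-1})+2\varepsilon_t .
\]
Every run has finitely many rejections and at most one hang, so
$\one_{\{\sigma_t<\infty\}}\to0$ on every run.  By Lemma~\ref{lem:hunt}
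the middle term tends to 0 almost surely.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $m$ we have $p_m\in A_{m,2^{-m}}$, and $p_m$ can be written
with $K(m)+O(1)$ bits.
\end{theorem}

\begin{proof}
The agent is a fixed algorithm applied to $m$, which gives the length.
Let $q^\circ\in Q$ compute $\mu\in\MM_m$.  By Lemmas~\ref{lem:models}
and \ref{lem:risk} it is enough to show that, in $\nu=\nu_{q^\circ}$,
the agent succeeds on almost every run in $G$.  Write
$w_t(q):=W_q(h_{<t},L(t))/\Gamma_t$.

For a total program $q$ consider the forecaster that always follows $q$.
Once its coins are fixed the agent is a policy, except that it may lose
reward by hanging.  So under this forecaster its expected normalised
reward in cycles $t$ to $L(t)$ is at most $w_t(q)$.  If $q$ is a
survivor then the forecaster merges, and Lemma~\ref{lem:merge}(b) with
(\ref{eq:L}) gives $v_t\le w_t(q)+o(1)$.  There are finitely many
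survivors, and for large $t$ the leader is one of them.  The leader is
also a candidate in step 3.  With Lemma~\ref{lem:promise} we obtain
\begin{equation}\label{eq:chain}
w_t(f_t)\le U_t/\Gamma_t\le v_t+o(1)\le w_t(f_t)+o(1).
\end{equation}

Fix $k$.  If a watch of the pair $(q^\circ,k)$ fires in cycle $t$, then
on $G$ the program $q^\circ$ is a candidate with depth $L(t)$, and so
\[
U_t/\Gamma_t\ge w_t(q^\circ)>w_t(f_t)+\frac1{2k}.
\]
By (\ref{eq:chain}) this happens only finitely often.  By
Lemma~\ref{lem:watch}(a) there are then only finitely many
$(q^\circ,k)$-alarms.  Thus for all large $t$,
\[
V^*_\nu(h_{<t})\le w_t(q^\circ)+\frac1{t+1}
\le w_t(f_t)+\frac1k+\frac1{t+1}\le v_t+\frac1k+o(1).
\]
As $k$ was arbitrary, $\Delta_t:=V^*_\nu(h_{<t})-v_t\in[0,1]$ tends to 0
on almost every run in $G$.

Finally we average over the coins.  Put $\Delta_t:=0$ after a hang, and
let $\HH_t$ be generated by the history up to cycle $t$.  The event $G$
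is determined by the history, so Lemma~\ref{lem:hunt} gives
\begin{equation}\label{eq:average}
\Ex[\Delta_t\,|\,\HH_{t-1}]
\le\Ex[\Delta_t\one_G+\one_{G^c}\,|\,\HH_{t-1}]\to\one_{G^c}.
\end{equation}
On an infinite run the left side is $V^*_\nu(h_{<t})-V^{p_m}_\nu(h_{<t})$.
\end{proof}

\section{Complexity of agents}

The parameter $m$ only has to be large enough.  In fact the agent does
not even need to know when it has found a large enough value.

\begin{lemma}\label{lem:limit}
From a program for an eventually constant sequence of natural numbers,
with final value $m$, one can compute an agent in $A_{m,2^{-m}}$.
\end{lemma}

\begin{proof}
Alternate one step of the computation of the sequence with one step of
$p_{m'}$, where $m'$ is the latest term obtained.  When the value
changes, abandon the current copy, even in the middle of a cycle, and
start a new one with fresh coins.  A copy that starts late begins with
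all depths 0 and starts its overdue watches at once.  It applies the
definitions of rejection and leader to the whole history.

The sequence advances even while a copy hangs, so the last copy starts
within a bounded number of cycles.  The proof of Theorem~\ref{thm:main}
applies to it.  Lemma~\ref{lem:survive} holds for any agent, the proof
of Lemma~\ref{lem:risk} holds with the coins of earlier copies fixed,
and the rest concerns only large $t$.  In Lemma~\ref{lem:promise} take
$\rho_s:=\nu_s$ until the last copy first acts.
\end{proof}

Let $\beta(x)$ be the length of the shortest program for an eventually
constant sequence of natural numbers whose final value is at least $x$,
and put $\beta(\infty):=\infty$.  This is the inverse of the busy beaver
function for computations in the limit.  It tends to infinity, but more
slowly than any unbounded nondecreasing computable function.

\begin{theorem}\label{thm:length}
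Let $0\le\delta\le\frac1{20}$.  Every $p\in A_{n,\delta}$ satisfies
\[
|p|\ge\min\{\,n,\ \beta(n+1/\delta)\,\}-O(1).
\]
If $\delta>0$, some $p\in A_{n,\delta}$ satisfies
$|p|\le\beta(n+1/\delta)+O(1)$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:limit}, because
$m\ge n+1/\delta$ implies $A_{m,2^{-m}}\subseteq A_{n,\delta}$.

For the lower bound we attempt Legg's diagonal construction.  Given
$\omega\in\BBB^\infty$, let $\mu_\omega$ return the percept 1 if
$a_t=\omega_t$ and 0 otherwise, so that $V^*=1$ throughout.  Having
defined $\omega_{<t}$, simulate $p$ against it on all coin sequences
until a set of probability greater than $0.9$ has been seen to produce
a $t^{th}$ action.  Let $\omega_t$ be an action taken on at most half of
this set, by probability.  Then $\Ex r_t\le0.55$.

Suppose that the construction never stalls.  Then
$K(\mu_\omega)\le|p|+O(1)$ and $\Ex R_t\le0.55$ for all $t$.  Success
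requires $V^p\to1$, so by Fatou's lemma it has probability at most
$0.55$.  Hence $\mu_\omega\notin\MM_n$, and $|p|\ge n-O(1)$.

Suppose instead that it stalls while defining $\omega_\ell$.  In the
environment given by $\omega_{<\ell}000\ldots$ the agent then hangs by
cycle $\ell$ with probability at least $0.1$.  This environment lies
outside $\MM_n$, so $n\le\ell+O(1)$.  Now take the environment whose
percepts are independent fair bits, which we may assume is in $\MM_n$.
It reproduces any given $\ell-1$ binary percepts with probability
$2^{1-\ell}$, so $\delta\ge2^{-\ell}/10$.  Therefore
$n+1/\delta\le\ell+10\cdot2^\ell+O(1)$.  Running the construction for
more and more steps gives a sequence, computable from $p$, with final
value $\ell$.  Hence $\beta(n+1/\delta)\le|p|+O(1)$.
\end{proof}

Since $\beta(n+2^n)=\beta(n)+O(1)$, the shortest agent in $A_{n,\delta}$
has length $\beta(n)+O(1)$ throughout the range
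$2^{-n}\le\delta\le\frac1{20}$.  At $\delta=0$ the lower bound is
$n-O(1)$.  The proof also shows why diagonalisation does not defeat
$p_m$ for large $m$.  The diagonal construction stalls, and every way of
completing it gives an environment of complexity greater than $m$.

As $\beta$ is unbounded, no single agent has risk at most $\frac1{20}$
in all computable environments.  However, the complexity bound can be
dropped if risk is averaged over a universal prior, in the way that
performance is averaged in the intelligence measure of Legg and
Hutter~\cite{LeggHutter}.

\begin{theorem}\label{thm:prior}
Let $w$ be a nonnegative lower semicomputable function on programs with
$\sum_qw(q)\le1$.  From $j$ one can compute an agent $p$ such that
\[
\sum_qw(q)\Pr(p\mbox{ fails in the environment computed by }q)\le2^{-j},
\]
where the sum is over all programs that compute environments.
\end{theorem}

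\begin{proof}
Let $w_i$ be computable, finitely supported rational approximations
increasing to $w$.  Let $m_i$ be the least $m>j$ with
$\sum_{|q|>m}w_i(q)\le2^{-j-1}$.  This sequence is nondecreasing, and it
is bounded because $\sum_qw(q)$ converges.  Its final value $m$
satisfies $\sum_{|q|>m}w(q)\le2^{-j-1}$.  The agent of
Lemma~\ref{lem:limit} has average risk at most
$2^{-m}+2^{-j-1}\le2^{-j}$.
\end{proof}

\section{Randomness in place of complexity}

The predictor of Section 3 uses no coins, whereas $p_m$ never stops
tossing them.  One might hope to replace the coins by a pseudorandom
generator with a long random seed.  We now show that no finite seed will
do.  Let $\mu_0$ be the environment that always returns the percept 0.
In the lower bounds of this section we may assume that $\mu_0\in\MM_n$,
as they are trivial for bounded $n$.

\begin{theorem}\label{thm:coins}
Let $p\in A_{n,1/20}$.  If, with probability at least $\frac14$, $p$
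tosses only finitely many coins in $\mu_0$, then $|p|\ge n-O(1)$.
\end{theorem}

\begin{proof}
Let $z\in\BBB^\infty$ be the sequence of coins, which $p$ reads in
order.  For each $t$ find a number of steps within which $p$ produces
$t$ actions in $\mu_0$ with probability greater than $0.9$, and let
$Y_t$ be the set of $z$ on which it does so.  For $x\in\BBB^t$ let
$P_t(x)$ be the probability that $z\in Y_t$ and that these $t$ actions
are $x$.  This is a computable rational number.

Define $\mu$ as follows.  While all percepts have been 0, in cycle $t$
it returns 1 with probability $\frac12P_t(a_{<t}\bar a_t)$, and 0
otherwise.  After any nonzero percept it returns 1 forever.  So an
action pays in proportion to how likely $p$ is to take the other one.
We have $K(\mu)\le|p|+O(1)$.

Consider a $z$ that lies in infinitely many $Y_t$, and of which $p$
reads only a finite number $i$ of bits in $\mu_0$.  The set of such $z$
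has probability at least $0.25-0.1=0.15$.  Let $a_1a_2\ldots$ be the
actions that $z$ produces in $\mu_0$.  None of the strings
$a_{<t}\bar a_t$ is a prefix of another, so
$\sum_tP_t(a_{<t}\bar a_t)\le1$.  Thus, given $z$, with probability at
least $\frac12$ the run in $\mu$ has these same actions and no reward.

On every run in $\mu$ the return $R_t$ converges to a limit determined
by the history.  By Lemma~\ref{lem:hunt}, $V^p_\mu\to0$ on almost all
runs with no reward.  But whenever $z\in Y_t$ we have
$P_t(a_{1:t})\ge2^{-i}$, and the action $\bar a_t$ shows that
$V^*_\mu(h_{<t})\ge2^{-i-1}$.  So $p$ fails in $\mu$ with probability at
least $0.075>\frac1{20}$, and hence $\mu\notin\MM_n$.
\end{proof}

In particular every deterministic agent in $A_{n,1/20}$ needs $n-O(1)$
bits, even if it may hang.  This covers any deterministic implementation
for $\MM_n$ of the optimistic agent of \cite{SH}.

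The environment used in this proof is stochastic.  In deterministic
environments, which correspond to Legg's setting, finitely many coins do
suffice, and we can say how many.

\begin{theorem}\label{thm:exchange}
Consider agents that succeed with probability at least $\frac{19}{20}$
in every deterministic environment in $\MM_n$, where $n\ge2$.

{\rm(a)} If such an agent $p$ tosses at most $b\ge1$ coins on every run,
then
\[
|p|+\log b\ge n-O(\log n).
\]

{\rm(b)} For each $k$ with $0\le k\le n$ there is such an agent with
$|p|\le k+O(\log n)$ that tosses at most $(2n+7)\,2^{n+1-k}$ coins on
every run.
\end{theorem}

\begin{proof}
(a) We may assume that $|p|<n$ and that $b$ is a power of two.  For a
uniform seed $z\in\BBB^b$, let $X_t$ be the first $t$ actions of $p$ in
$\mu_0$, or all its actions if it hangs earlier.  Run all seeds in
parallel, and let $Y_t$ consist of the first
$\lceil0.95\cdot2^b\rceil$ that are seen to produce $t$ actions.

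Fix $s$ for the moment.  Divide $Y_s$ into \emph{groups} according to
the value of $X_s$.  For $t>s$, a string $x\in\BBB^t$ is \emph{heavy}
for a group if more than half of the group's seeds lie in $Y_t$ and have
$X_t=x$.  Say that $t$ \emph{splits} $s$ if the groups that have a heavy
string of length $t$ have total probability less than $\frac12$.  These
notions are decidable.

We claim that a split raises the Shannon entropy $H$ of the actions by
more than $0.1$.  The groups with no heavy string of length $t$ have
probability greater than $0.45$.  Discard the groups of which more than
a third lies outside $Y_t$, losing at most $0.15$.  Then discard the
remaining seeds outside $Y_t$, losing at most $0.05$.  Let $J$ be the
indicator of $Y_s\cap Y_t$.  For each seed that is left, the conditional
probability of its value of $X_t$, given $X_s$ and $J$, is at most
$(1/2)/(2/3)=3/4$.  As $X_s$ is a function of $X_t$,
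\[
H(X_t)-H(X_s)\ge H(X_t\,|\,X_s,J)\ge0.25\log(4/3)>0.1 .
\]

Put $t_0:=0$, and let $t_{i+1}$ be the least $t$ that splits $t_i$.
Since $H(X_t)\le b$, this sequence has a last term $s=t_\ell$, with
$\ell\le10b$.  Use the groups and heavy strings of this $s$.  Let $\mu$
return 0 until it reaches a cycle $t>s$ in which $a_{<t}\bar a_t$ is
heavy, and 1 from that cycle onwards.  This deterministic environment is
computable from $p$, $b$ and $\ell$.  Writing $\ell$ with exactly
$\log b+4$ bits also specifies $b$, so
$K(\mu)\le|p|+\log b+O(\log n)$.

No $t$ splits $s$, so the groups that have infinitely many heavy strings
have total probability at least $\frac12$.  Take one of them.  Any two
of its heavy strings share a seed, and so they all lie along one
infinite action sequence.  The sets of the group's seeds that follow
longer and longer prefixes of this sequence in $\mu_0$ are nested, and
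each contains more than half of the group.  Hence more than half of the
group follows it forever.  In $\mu$ these seeds take the same actions
and are never rewarded, since a string that branches off the sequence
after cycle $s$ is not heavy.  As in the previous proof, $V^p_\mu\to0$
on their runs.  Yet $V^*_\mu(h_{<t})=1$ whenever $a_{1:t}$ is heavy.
Thus $p$ fails with probability greater than $\frac14$, and so
$K(\mu)>n$.

\medskip
(b) Let $Q$ be the set of programs of length at most $n$, and let
$\phi_q(ha)$ be the most probable percept under $\nu_q(\cdot\,|\,ha)$,
where this is defined.  If $q$ computes a deterministic environment then
$\phi_q$ gives its percepts.

A \emph{test} is a deterministic policy with a finite horizon.  Played
against the $\phi_q$ with $q\in Q$, it produces fewer than $2^{n+1}$
histories, some of which may break off early.  The branching points of
the tree that they form are the \emph{forks} of the test.  The forks can
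be enumerated, and the largest number $F$ of forks of any test is less
than $2^{n+1}$.  Put $N:=2^{n+1-k}$.  The agent's program contains $n$,
$k$ and the $k$-bit number $\lfloor F/N\rfloor$.  It begins by searching
for a test with at least $N\lfloor F/N\rfloor$ forks, and playing it.

Call a later cycle $t$ a \emph{surprise} if some $\phi_q$ with $q\in Q$
reproduces the percepts of $h_{<t}$ and then gives a percept other than
$e_t$.  A run has fewer than $N$ surprises.  Otherwise, extending the
test by the actions actually played would give a test with more than $F$
forks, as the true program is in $Q$.

Call $q$ \emph{consistent} in cycle $t$ if $\tau_q(L(t))<\infty$ and
$\phi_q$ reproduces the percepts of $h_{<t}$.  The leader is now the
consistent program with the least $\tau_q(L(t))$.  It always exists,
because the true program is consistent.  Cycle $t$ is an alarm for $q$
if $q$ is consistent and some sequence of actions for cycles $t$ to
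$L(t)$ gets different percepts from $q$ and from the leader.

After the test the agent works in rounds.  It starts a round by drawing
a single counter of $2n+7$ bits, and beginning a watch with this counter
on every $q\in Q$.  While no watch fires, it plays the first action of
an optimal plan for the leader up to cycle $L(t)$.  When one fires, it
abandons the others, plays a sequence of actions witnessing the alarm,
and ends the round.  Each completed round contains a surprise, so at
most $N$ rounds begin.  (Outside the class, the agent simply stops
drawing after $N$ rounds.)  This gives the bound on the coins.

Until a watch fires, the history in a round does not depend on the
counter.  By Lemma~\ref{lem:watch}(b), each $q$ causes a hang in that
round for at most one value of the counter.  The probability of ever
hanging is thus at most $N|Q|\,2^{-2n-7}\le\frac1{32}$.

On an infinite run the last round lasts forever, so by
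Lemma~\ref{lem:watch}(a) the true program has finitely many alarms.  For
large $t$ the leader therefore agrees with the true environment on every
continuation up to cycle $L(t)$.  Let $W_t$ be the largest discounted
reward available in cycles $t$ to $L(t)$.  For large $t$ we then have
$W_t\le\gamma_tr_t+W_{t+1}$, and summing gives $W_t\le\Gamma_tR_t$.
Hence $V^*_\mu(h_{<t})-R_t\le1/(t+1)$.  Success follows as in
(\ref{eq:average}), with $G$ the event that the run is infinite.
\end{proof}

Up to logarithmic terms in the length, each bit removed from the program
doubles the number of coins required.  With a bounded number of coins
part (a) is Legg's bound, and at $k=0$ part (b) is an agent that needs
no advice.

\section{The reach of mathematical analysis}

Legg obtained his incompleteness theorem from his lower bound on length,
and Zimmermann and Cremers \cite{ZC} later related the power of a total
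predictor to the strength of an axiom system.  Our results show which
kinds of agent are affected by incompleteness.

\begin{theorem}
The statement ``$p_m\in A_{m,2^{-m}}$ for all $m$'' is provable in ZFC.
On the other hand, for any sound and effectively axiomatised system
there is $n_0$ such that, for $n>n_0$ and any program $p$, the system
proves neither ``$p\in A_{n,0}$'' nor ``$p\in A_{n,1/20}$ and $p$ tosses
finitely many coins on every run''.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:main}, whose proof uses only
ordinary mathematics.  For the second we follow Legg.  Consider the
agent which, given $n$, searches for a proof of one of the two
statements for some $p$, and then behaves as that $p$.  It has length
$O(\log n)$.  If the search ends, then by soundness this agent has the
stated property itself.  For large $n$ this contradicts
Theorem~\ref{thm:length} or Theorem~\ref{thm:coins}.
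\end{proof}

\section{Discussion}

We have shown that a short, explicit and provably correct algorithm can
learn to act optimally in all computable environments up to any chosen
complexity.  It rejects models by their likelihood, acts optimistically
on what it has computed so far, and at random times waits for a model
that keeps pointing out missed opportunities.  The $n$ bits in Legg's
theorem pay for two further properties: certainty of success, and
independence from a continuing supply of randomness.  Demanding either
one brings back both the lower bound and the incompleteness.

Our results also separate prediction from action.  Once a small risk is
allowed, a deterministic predictor can be short, while a deterministic
agent cannot.  A predictor sees the outcome whatever it has predicted,
so an error is always exposed.  An agent can miss an opportunity without
any trace of this appearing in its data, and an environment that is able
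to simulate the agent can arrange for that to happen forever.

The guarantee has clear limits.  As in Legg's model, the environment
waits while the agent computes, and we give no bound on the computation
time or on the speed of learning.  Like other forms of asymptotic
optimality, ours compares the agent with the best policy from the
position actually reached, and so it gives no protection against
irreversible mistakes.  Outside $\MM_m$ the agent may hang, and the
proof of Theorem~\ref{thm:length} shows that this is unavoidable for any
agent much shorter than $m$ bits.  Whether random waiting is still
useful when computation time is charged against reward remains open.

\end{document}
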